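\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Exactly Tight Smooth Frames with Gaussian and Faster Spatial Decay on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard needlets form a tight frame but decay only subexponentially in space, whereas Mexican needlets have Gaussian decay but are only nearly tight. We prove that exact tightness, infinite smoothness and arbitrarily fast spatial decay are compatible. Take any closed Riemannian manifold, any sequence of quasi-uniform grids with geometrically decreasing mesh, and any strictly positive non-increasing decay profile. We construct a Parseval frame with one element per grid point, whose elements and all their derivatives obey that profile uniformly in the level. No cubature formula is needed, and any finite order of cancellation can be prescribed. The decay at high frequencies is faster than any power; it is not claimed to be Gaussian. We also prove two converse results. On such grids, tightness and compact support at the scale of the mesh force finite smoothness. On the line, no finite family of exponentially decaying Schwartz functions generates a tight wavelet frame, whatever the real dilation factor. As an application, we obtain Gaussian-localized thresholding density estimators with no reconstruction bias.

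\medskip\noindent\textit{AMS 2020 Subject Classification -- primary: 42C40; secondary: 42C15, 58C40, 62G07.}
\end{abstract}

\section{Introduction}
The purpose of this work is to determine how well a smooth, exactly tight, multiscale frame can be localized in space. Throughout, $\M$ is a smooth compact connected Riemannian manifold of dimension $d\ge1$, without boundary. The main examples are the circle and the sphere, where such frames are used to analyse directional and cosmological data. Three properties matter there. Tightness allows a function to be rebuilt from its coefficients by the same system that produced them. Smoothness makes each element concentrated in frequency. Spatial decay keeps masked or irregular regions from contaminating distant coefficients.

\subsection{Overview}
The standard needlets of Narcowich, Petrushev and Ward \cite{npw} form a tight frame on the sphere; see \cite{gp} for homogeneous manifolds. They are band-limited and rest on exact cubature formulas. Ivanov, Petrushev and Xu \cite{ipx} improved their decay to a subexponential rate, which band limitation does not allow to become exponential. Needlet thresholding, modelled on \cite{djkp}, gives nearly minimax adaptive density estimators \cite{bkmp}.

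The Mexican needlets of Geller and Mayeli \cite{gm} need no cubature, and on the circle and the sphere they have Gaussian tails \cite{dur,durtail}. However, they form only a nearly tight frame. Durastanti \cite{dur} studied thresholding density estimators built from them on the circle. His main concern is the bias caused by the missing reconstruction formula, and to deal with it he lets the oversampling at each level grow as a power of the sample size. It is natural to ask whether the loss of tightness is a necessary price for Gaussian decay.

\subsection{Motivations and comparisons with earlier constructions}
The classical theory suggests that it is. An orthonormal wavelet on $\R$ cannot decay exponentially and have bounded derivatives of all orders \cite[Corollary 5.5.3]{daub}; see also Battle \cite{battle}. Each construction known to us with exponential or faster decay gives something up.
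\begin{itemize}
\item The compactly supported tight frames of \cite{gr,chs,dhrs} have finite smoothness, and so do the frames obtained by transferring such systems to manifolds \cite{bdk}.
\item The compactly supported frames of \cite{dkkp} are not tight.
\item The nonstationary systems of Cohen and Dyn \cite{cd} and of Han and Shen \cite{hs} are tight and $C^\infty$. Their filters get longer with the level, so the supports are not uniformly bounded at the natural scale.
\end{itemize}
We show that the classical obstruction extends to all tight frames on the line generated by dilating and translating finitely many functions. Once the shapes of the elements may vary, it disappears for every rate of decay short of compact support.

\subsection{Statement of the main results}
The centres of the frame elements may be chosen freely, subject to the following.
\begin{condition}\label{cond}
Fix $B>1$ and $0<\eta<1$. For each $j\ge0$, the points $x_{jq}\in\M$, $q=1,\dots,Q_j$, are at mutual distance at least $\eta B^{-j}$, and every point of $\M$ is within $\eta^{-1}B^{-j}$ of one of them. In particular $Q_j\asymp B^{jd}$.
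\end{condition}

\begin{theorem}\label{main}
Assume Condition \ref{cond}. Let $s\ge1$ be an integer and let $\omega:[0,\infty)\to(0,\infty)$ be any non-increasing function. There are real functions $\psi_{jq}\in C^\infty(\M)$, one for each point $x_{jq}$, with the following properties.
\begin{enumerate}
\item[(i)] (Tightness) $\sum_{j,q}|\langle f,\psi_{jq}\rangle|^2=\|f\|_2^2$ for all $f\in L^2(\M)$.
\item[(ii)] (Localization) For every $k\ge0$ and $x\in\M$,
\[
|\nabla^k\psi_{jq}(x)|\le C_k\,B^{j(d/2+k)}\,\omega\big(B^j\dist(x,x_{jq})\big).
\]
\item[(iii)] (Normalization) $c\le\|\psi_{jq}\|_2\le1$.
\item[(iv)] (Cancellation) For $1\le m\le\infty$ and $k=0,\dots,s$,
\[
\big\|(\langle f,\psi_{jq}\rangle)_q\big\|_{\ell^m}\le C\,B^{-j(k+d/2-d/m)}\|f\|_{W^{k,m}(\M)}.
\]
\end{enumerate}
The positive constants $c,C,C_k$ do not depend on $j$ or $q$.
\end{theorem}

The choice $\omega(t)=e^{-t^2/4}$ gives the Gaussian envelope of Mexican needlets, but $\omega(t)=\exp(-e^t)$ is equally allowed. The next result shows that the strict positivity of $\omega$ cannot be dropped.

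\begin{theorem}\label{compact}
Assume Condition \ref{cond} and let $R\ge1$. Let $\{\psi_{jq}\}$ be a tight frame of $L^2(\M)$ such that each $\psi_{jq}$ is of class $C^k$ and is supported within distance $RB^{-j}$ of $x_{jq}$. Then
\[
k<\frac{C_d\,(R/\eta)^d}{1-B^{-d}},
\]
where $C_d$ depends only on $d$.
\end{theorem}

Thus, for a non-increasing profile $\omega\ge0$, \emph{a system satisfying (i) and (ii) exists if and only if $\omega$ never vanishes.} The third result concerns self-similar systems, which are the flat model of Mexican needlets.

\begin{theorem}\label{affine}
Let $B>1$ and $\eta>0$ be real. Let $\psi^1,\dots,\psi^L\in L^2(\R)$ satisfy $e^{\varepsilon|x|}\psi^l\in L^1(\R)$ for some $\varepsilon>0$. Suppose that
\[
\{B^{j/2}\psi^l(B^jx-\eta k):\ j,k\in\Z,\ 1\le l\le L\}
\]
is a tight frame of $L^2(\R)$. Then $B^n$ is an integer for some integer $n\ge1$, and the Fourier transforms of the $\psi^l$ do not all decay faster than every power. In particular, the $\psi^l$ are not all Schwartz functions.
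\end{theorem}

No multiresolution structure is assumed in Theorem \ref{affine}. It shows that near-tightness cannot be cured by a better weight function, or by combining finitely many of them.

Theorem \ref{main} is an existence result. Its elements are not kernels of functions of the Laplacian, we prove only superpolynomial decay in frequency, and the constants are large. We make no claim of numerical efficiency.

\subsection{Plan of the paper}
Section \ref{prel} fixes the notation. Section \ref{stat} applies Theorem \ref{main} to density estimation. Section \ref{proofmain} proves Theorem \ref{main}, and Section \ref{converse} proves Theorems \ref{compact} and \ref{affine}. The four lemmas used in the construction are proved in Section \ref{aux}.

\section{Tight frames, filters and Besov spaces}\label{prel}
\subsection{Frames and filters}
A family $\{e_i\}$ in a Hilbert space is a tight frame if $\sum_i|\langle f,e_i\rangle|^2=A\|f\|^2$ for some $A>0$ and all $f$. It is a Parseval frame if $A=1$. In that case $f=\sum_i\langle f,e_i\rangle e_i$, and $\|\sum_i\beta_ie_i\|^2\le\sum_i|\beta_i|^2$ for all $\beta\in\ell^2$. A real Parseval frame of the real $L^2$ space is also one of the complex space, so the construction is carried out with real scalars.

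Put $h_j=2^{-j}$. Given $f\in L^2(\R)$ and $g\in C_c(\R)$, the \emph{$j$-sequence} of $g$ is $k\mapsto\langle f,g(\cdot-kh_j)\rangle$. Its squared norm is a quadratic form in $f$, denoted by
\[
[g]_j=\sum_{k\in\Z}|\langle f,g(\cdot-kh_j)\rangle|^2 .
\]
A \emph{$j$-filter} is a finitely supported real measure $v=\sum_nv_n\delta_{nh_j}$, with norm $\|v\|=\sum|v_n|$. If $x$ is the $j$-sequence of $g$, then that of $v*g$ is $(vx)[k]=\sum_nv_nx[k+n]$, and $\|vx\|\le\|v\|\|x\|$. A $j$-filter is also a $(j+1)$-filter. If $x$ is the $(j+1)$-sequence of $g$, then its $j$-sequence is $x[2\,\cdot]$. We write $D_j=\delta_0-\delta_{h_j}$, and $U_w$ for the uniform probability on $[0,w]$. Powers of measures are convolution powers.

For compactly supported measures, $\mu\equiv\nu$ means that the moments of orders $0,\dots,2s-1$ agree. Let $I^s\nu=\nu*x_+^{s-1}/(s-1)!$ be the $s$-fold primitive. If $\nu\equiv0$, then $I^s\nu$ is supported in the convex hull of the support of $\nu$ and has $s$ vanishing moments.

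\subsection{Frequency localization and Besov spaces}
Replacing $\omega(t)$ by $\min\{\omega(t),e^{-t}\}$ only strengthens Theorem \ref{main}, so we assume $\omega(t)\le e^{-t}$. Let $\Pi_\lambda$ be the spectral projection of $\sqrt{-\Delta}$ onto $[0,\lambda]$. Applying (ii) to powers of $\Delta$, and (iv) with $m=2$, we get, for $\lambda\ge1$ and every $k$,
\[
\|\psi_{jq}-\Pi_\lambda\psi_{jq}\|_2\le C_k(B^j/\lambda)^k,\qquad \|\Pi_\lambda\psi_{jq}\|_2\le C(\lambda/B^j)^s .
\]
Hence $\psi_{jq}$ is concentrated at frequencies of order $B^j$. As with Mexican needlets, the decay towards low frequencies has a prescribed finite order.

For $0<r<s$, the Besov space $\mathcal B^r_{m,t}$ is the real interpolation space $(L^m,W^{s,m})_{r/s,t}$. Writing $\beta_{jq}=\langle F,\psi_{jq}\rangle$ and interpolating (iv), we obtain
\begin{equation}\label{besov}
\|(\beta_{jq})_q\|_{\ell^m}\le CB^{-j(r+d/2-d/m)}\|F\|_{\mathcal B^r_{m,t}}.
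\end{equation}

\section{The density estimation procedure}\label{stat}
Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $F$ on $\M$. Put $\tau_n=(\log n/n)^{1/2}$, and let $J_n$ be the largest $j$ with $B^{jd}\le\tau_n^{-2}$. With the frame of Theorem \ref{main}, define
\[
\widehat\beta_{jq}=\frac1n\sum_{i=1}^n\psi_{jq}(X_i),\qquad
\widehat F=\sum_{j=0}^{J_n}\sum_{q=1}^{Q_j}\widehat\beta_{jq}\mathbf 1_{\{|\widehat\beta_{jq}|\ge\kappa\tau_n\}}\psi_{jq}.
\]

\begin{theorem}\label{risk}
For every $F_*>0$ there is $\kappa_0$ such that the following holds for fixed $\kappa\ge\kappa_0$. If $1\le m,t\le\infty$ and $d/m<r<s$, then
\[
\mathbb E\|\widehat F-F\|_2^2\le C\Big(\frac{n}{\log n}\Big)^{-\frac{2r}{2r+d}}
\]
uniformly over the densities $F\le F_*$ in a bounded subset of $\mathcal B^r_{m,t}$.
\end{theorem}

This is the rate known for standard needlets, and the argument is the usual one \cite{djkp,bkmp}. The point is that it now holds with Gaussian localization on grids that do not depend on $n$. The frequency cut-off, the growing oversampling and the extra logarithm of \cite{dur} are not needed.

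\begin{proof}
By tightness, the loss is at most the sum of the squared errors of all the coefficients. For $j\le J_n$ we have $\operatorname{Var}\psi_{jq}(X_1)\le F_*$ and $\|\psi_{jq}\|_\infty\le C/\tau_n$. For large $\kappa$, Bernstein's inequality gives
\[
\mathbb P\big(|\widehat\beta_{jq}-\beta_{jq}|>\kappa\tau_n/2\big)\le2\exp\Big(-\frac{\kappa^2\log n}{8F_*+C\kappa}\Big)\le 2n^{-3}.
\]
These events contribute $O(1/n)$ in total. Outside them, the error of a thresholded coefficient is at most $C\min\{|\beta_{jq}|,\tau_n\}$. Let $p=\min\{m,2\}$ and $r'=r+d/2-d/p$. By \eqref{besov} with $p$ in place of $m$, the risk is at most a constant times
\[
\frac1n+\sum_{j\ge0}\min\{B^{jd}\tau_n^2,\ \tau_n^{2-p}B^{-jpr'}\}+\sum_{j>J_n}B^{-2jr'} .
\]
The first sum is $O(\tau_n^{4r/(2r+d)})$ and the second is $O(\tau_n^{4r'/d})$. Finally, $r'/d\ge r/(2r+d)$, because either $r'=r$ or $r'>d/2$.
\end{proof}

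\section{Proof of Theorem \ref{main}}\label{proofmain}
We may assume $s\ge3$. We start from a spline tight frame of the type introduced in \cite{chs,dhrs}. We smooth it by an infinite convolution of uniform laws, as is done for Rvachev's function \cite{rv} and in \cite{cd,hs}. To keep the supports at the right scale, the mollifier has to shrink with the level, and each change spoils the refinement equation.

Three steps deal with this. First, the errors are carried to later levels as extra generators, with weights that decay geometrically with their age. Second, the $l$-th factor of the mollifier is changed only once every $A_l$ levels, so that most of these generators coincide. If $A_l$ grows fast, the $n$-th distinct generator is as small as we wish. Third, such a small generator can be reassigned to a finer level, where it occupies few of the grid points.

\subsection{The construction on the line}
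\begin{proposition}\label{line}
There is $C=C(s)$ such that, for every sequence $\varepsilon_n\in(0,1]$, there are real functions $g^0_{jn},g^1_{jn}\in C_c^\infty(\R)$, $j\ge0$, $n\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] The forms $P_j=\sum_n[g^0_{jn}]_j$ satisfy $P_{j+1}-P_j=\sum_n[g^1_{jn}]_j$, and $P_j(f)\to\|f\|_2^2$ for all $f\in L^2(\R)$.
\item[(b)] Each $g\in\{g^0_{jn},g^1_{jn}\}$ is supported in $[-Cnh_j,Cnh_j]$ and vanishes identically if $n>C(j+1)$. Moreover $\|g^{(k)}\|_\infty\le C_k\varepsilon_nh_j^{-k-1/2}$, with $C_k$ independent of $j,n$.
\item[(c)] Each $g^1_{jn}$ has $s$ vanishing moments, $\inf_j\|g^1_{j1}\|_2>0$, and $g^0_{0n}=0$ for $n>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $2\le A_1<A_2<\cdots$ be powers of two, to be chosen below. Here and in Section \ref{aux}, $C$ depends only on $s$, while $C_k$ may also depend on $(A_l)$ and $(\varepsilon_n)$. For integers $a,i\ge0$ set
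\[
\sigma(a)=\sum_{l\ge1}\min\{1,2^{a-A_l}\},\qquad w_l(i)=2^{-A_l(\lfloor i/A_l\rfloor+2)} .
\]
Then $2^{-i-2A_l}\le w_l(i)<2^{-i-A_l}$. Also $\sigma(a)\le\sigma(a+1)\le2\sigma(a)$, and
\begin{equation}\label{sigma}
\#\{l:A_l\le a\}\le\sigma(a)\le\#\{l:A_l\le a\}+1\le a+1,\qquad \sigma(a)\le2^{a+1-A_1}.
\end{equation}

\emph{Step 1: the mollifiers.} For $j\ge i+2$ define the probability measure
\begin{equation}\label{mu}
\mu_{ij}=U_{\min\{w_1(i),h_j\}}*U_{\min\{w_2(i),h_j\}}*\cdots .
\end{equation}
We call $j-i$ its \emph{age}. It is supported in $[0,\sigma(j-i)h_j]$. Let $c_i$ be the unique filter on $\{0,h_i,\dots,(2s-1)h_i\}$ for which
\[
\varrho_i:=c_i*\mu_{i,i+2}\equiv\delta_0,
\]
and put $\mu_{i,i+1}=\varrho_i$. For all $i<j$ we have
\[
\mu_{ij}=p_{ij}*\mu_{i,j+1}
\]
with a $(j+1)$-filter $p_{ij}$. Indeed, $p_{i,i+1}=c_i$. For $j\ge i+2$, since all widths are powers of two, we can take
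\[
p_{ij}=\big(\tfrac12\delta_0+\tfrac12\delta_{h_{j+1}}\big)^{N},\qquad N=\#\{l:w_l(i)\ge h_j\}\le\sigma(j-i).
\]
Let $v_{ij}$ be the unique filter on $\{0,h_j,\dots,(2s-1)h_j\}$ with $v_{ij}\equiv\mu_{ij}$. Note that $v_{i,i+1}=\delta_0$. Since $p_{ij}*v_{i,j+1}\equiv v_{ij}$, there is a $(j+1)$-filter $b_{ij}$ with
\begin{equation}\label{bdef}
p_{ij}*v_{i,j+1}-v_{ij}=b_{ij}*D_{j+1}^{2s}.
\end{equation}

\emph{Step 2: the generators and their refinement.} For $j\ge0$ and $0\le i<j$, define
\begin{gather*}
\varphi_j=h_j^{1/2-s}I^s(D_j^s*\varrho_j)=h_j^{1/2}\,U_{h_j}^s*\varrho_j,\qquad \gamma_j=D_j^s*\varphi_j,\\
E_{ij}=h_j^{1/2-s}I^s(\mu_{ij}-v_{ij}*\varrho_j).
\end{gather*}
The functions $\gamma_j$ and $E_{ij}$ have compact support and $s$ vanishing moments. Observe that $E_{j,j+1}=h_{j+1}^{1/2-s}I^s(\varrho_j-\varrho_{j+1})$. Since $D_j=(\delta_0+\delta_{h_{j+1}})*D_{j+1}$, it follows that
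\begin{equation}\label{ref1}
\varphi_j=\sqrt2\,\big(\tfrac12\delta_0+\tfrac12\delta_{h_{j+1}}\big)^s*\varphi_{j+1}+2^{1/2-s}D_j^s*E_{j,j+1}.
\end{equation}
By \eqref{bdef},
\[
\mu_{ij}-v_{ij}*\varrho_j=p_{ij}*(\mu_{i,j+1}-v_{i,j+1}*\varrho_{j+1})-v_{ij}*(\varrho_j-\varrho_{j+1})+b_{ij}*D_{j+1}^{2s}*\varrho_{j+1},
\]
and therefore
\begin{equation}\label{ref2}
E_{ij}=2^{1/2-s}\big(p_{ij}*E_{i,j+1}-v_{ij}*E_{j,j+1}+b_{ij}*\gamma_{j+1}\big).
\end{equation}

\emph{Step 3: an increasing sequence of forms.} Let $\theta$, $c_*$, $C_*$ be the filter and the constants of Lemma \ref{gap}; they depend only on $s$. Let $\theta_j$ be $\theta$ transported to $h_j\Z$, and set
\[
T_j=[\theta_j*\varphi_j]_j,\qquad R_j=\sum_{i<j}4^{i-j}[E_{ij}]_j,\qquad P_j=T_j+8C_*R_j .
\]
By \eqref{ref1} and Lemma \ref{gap},
\[
S_j:=T_{j+1}-T_j-c_*[\gamma_{j+1}]_{j+1}+C_*[E_{j,j+1}]_{j+1}
\]
is a fixed nonnegative banded form in the $(j+1)$-sequences of $\gamma_{j+1}$ and $E_{j,j+1}$.

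Put $\alpha_j=\sum_{i<j}4^{i-j}\|v_{ij}\|^2$ and $\alpha_j'=\sum_{i<j}4^{i-j}\|b_{ij}\|^2$. By Lemma \ref{bounds} and \eqref{sigma}, the norms of $p_{ij}-\delta_0$, $v_{ij}-\delta_0$ and $b_{ij}$ are bounded by a fixed polynomial in the age. For each fixed age they tend to zero uniformly as $A_1\to\infty$. Also $\|p_{ij}\|=1$ unless the age is one. Since $\sum_{a\ge1}4^{-a}=1/3$, dominated convergence gives, for $A_1\ge A(s)$ and all $i<j$,
\begin{equation}\label{small}
\|p_{ij}\|^2\le2,\qquad \alpha_j\le\tfrac12,\qquad 2C_*\alpha_j'\le c_*/2 .
\end{equation}
We have $3\cdot2^{1-2s}\le1/8$. Hence \eqref{ref2} and the Cauchy--Schwarz inequality show that
\[
S_{ij}:=\tfrac14\Big([E_{i,j+1}]_{j+1}+\|v_{ij}\|^2[E_{j,j+1}]_{j+1}+\|b_{ij}\|^2[\gamma_{j+1}]_{j+1}\Big)-[E_{ij}]_j
\]
is a banded form in three $(j+1)$-sequences which is nonnegative on all of $\ell^2(\Z)^3$. Summing the definitions gives the key identity
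\begin{equation}\label{key}
P_{j+1}-P_j=(c_*-2C_*\alpha_j')[\gamma_{j+1}]_{j+1}+C_*(1-2\alpha_j)[E_{j,j+1}]_{j+1}+S_j+8C_*\sum_{i<j}4^{i-j}S_{ij}.
\end{equation}
Every term is nonnegative, by \eqref{small}.

Let $f\in C_c^\infty(\R)$. The function $\theta_j*\varphi_j$ has integral $h_j^{1/2}$, $L^1$ norm $O(h_j^{1/2})$ and support in $[-Ch_j,Ch_j]$. So $T_j(f)$ is a Riemann sum for $\|f\|_2^2$, up to $O(h_j)$. The vanishing moments of $E_{ij}$ and Lemma \ref{bounds} give $R_j(f)=O(h_j^{2s})$. Thus $P_j(f)$ increases to $\|f\|_2^2$. By density, the same holds for all $f\in L^2(\R)$.

\emph{Step 4: counting the generators.} Fix $j$. Split $\{0,\dots,j-2\}$ into maximal intervals on which the sequence of widths $(\min\{w_l(i),h_j\})_{l\ge1}$ does not depend on $i$. Call these intervals, together with $\{j-1\}$ when $j\ge1$, \emph{runs}. The age of a run is the least value of $j-i$ on it.

For fixed $j$, the widths determine $\mu_{ij}$, $\mu_{i,j+1}$ and the associated filters. So $E_{ij}$ and $S_{ij}$ are constant on each run, and we merge the corresponding terms of $R_j$ and of \eqref{key}. A run of age $a$ has total weight $\sum4^{i-j}\le2\cdot4^{-a}$. By Lemma \ref{runs}, there are at most $2\sigma(a)+3$ runs of age at most $a$.

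Now apply Lemma \ref{squares} to each merged term of \eqref{key}. Both $P_j$ and $P_{j+1}-P_j$ are then finite sums of forms $[g]_j$. Give each $g$ the age of its run, and give age $0$ to those coming from $T_j$ or from the first three terms of \eqref{key}. At most $C(1+\sigma(a))$ generators have age at most $a$. By Lemmas \ref{squares} and \ref{bounds}, a generator of age $a$ is supported in $|x|\le C(1+\sigma(a))h_j$, and
\begin{equation}\label{size}
\|g^{(k)}\|_\infty\le C_k2^{-a}(1+\sigma(a))^Ch_j^{-k-1/2}\le C_k'2^{-a/2}h_j^{-k-1/2}.
\end{equation}

The generators of $P_{j+1}-P_j$ are combinations of translates of $\gamma_{j+1}$ and the $E_{i,j+1}$, so they have $s$ vanishing moments. For the first term of \eqref{key} we simply use $(c_*-2C_*\alpha_j')^{1/2}\gamma_{j+1}$, listed first, and its translate by $h_{j+1}$. The $s$-th moment of $\gamma_{j+1}$ is $\pm s!\,h_{j+1}^{s+1/2}$ and its support lies in $[0,Ch_j]$, so its $L^2$ norm is bounded below. Also $R_0=0$, so $P_0$ has a single generator.

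In each of the two families, order the generators by age. Give the one in position $n'$, of age $a$, the index $n=n'+\lfloor\sigma(a)\rfloor$, and fill the unused indices with zero. Since $\sigma(0)<1$, the first generator keeps the index $1$. This proves (a) and (c). Moreover,
\[
\sigma(a)\le n\le C_0(1+\sigma(a)),\qquad C_0=C_0(s).
\]
Since $a\le j$, the first two assertions of (b) follow. If $n\ge C_0(l+2)$, then \eqref{sigma} forces $a\ge A_l$. Finally, choose the $A_l$ so large that $A_1\ge A(s)$ and
\[
2^{-A_l/2}\le\min\{\varepsilon_n:\ n<C_0(l+3)\}.
\]
Then \eqref{size} gives the last assertion of (b) for $n\ge3C_0$. The finitely many other values of $n$ are absorbed in $C_k$.
\end{proof}

\subsection{Reassigning the levels}
The number of generators in Proposition \ref{line} is not bounded in $j$. We now reduce it to at most one element per lattice point. Let $\mathbf e_1=(1,0,\dots,0)$.

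\begin{proposition}\label{flat}
Let $\omega_0>0$ be non-increasing. There is a Parseval frame $\{G_{jk}:j\ge0,\ k\in\Z^d\}$ of $L^2(\R^d)$, some of whose elements may be zero, with the following properties.
\begin{enumerate}
\item[(a)] $|\partial^\alpha G_{jk}(x)|\le C_\alpha2^{j(d/2+|\alpha|)}\omega_0(|2^jx-k|)$ for all multi-indices $\alpha$. For $j\ge1$ we can write $G_{jk}=2^{-js}\partial_i^s\widetilde G_{jk}$ for some coordinate $i$, where $\widetilde G_{jk}$ obeys the same bounds.
\item[(b)] $G_{jk}$ is supported within distance $r_j$ of $2^{-j}k$, where $r_j\to0$.
\item[(c)] For $j\ge1$ and $k\in\mathbf e_1+2\Z^d$, we have $\|G_{jk}\|_2\ge c>0$, and $G_{jk}$ is supported within distance $C2^{-j}$ of $2^{-j}k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regard the $P_j$ as operators. Then $P_j^{\otimes d}$ converges strongly to the identity. Expand $P_{j+1}^{\otimes d}-P_j^{\otimes d}$ using $P_{j+1}=P_j+(P_{j+1}-P_j)$. This gives a Parseval frame formed by the integer translates of $(g^0_{01})^{\otimes d}$, which we call $G_{0k}$, and by the $h_j\Z^d$-translates of
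\[
g^{\iota_1}_{jn_1}\otimes\cdots\otimes g^{\iota_d}_{jn_d},\qquad \iota\in\{0,1\}^d\setminus\{0\},\quad j\ge0 .
\]
For each $j$, enumerate these products as $g_{j1},g_{j2},\dots$ in order of increasing $N=\max_in_i$, starting with $(g^1_{j1})^{\otimes d}$. The $n$-th product has $N\le n\le(2N)^d$. Define
\[
G_{j'k'}=g_{jn}(\cdot-h_jk),\qquad j'=j+n,\quad k'=2^nk+2^{n-1}\mathbf e_1 .
\]
The power of two dividing the first coordinate of $k'$ determines $n$. Hence the map $(j,n,k)\mapsto(j',k')$ is injective. We set the remaining $G_{j'k'}$, $j'\ge1$, equal to zero.

On the support of $G_{j'k'}$ we have $|2^{j'}x-k'|\le Cn2^n$, with $C=C(s,d)\ge1$. Its derivatives are at most $C_\alpha\varepsilon_N2^{j'(d/2+|\alpha|)}$. Take $i$ with $\iota_i=1$, and let $\widetilde G_{j'k'}$ be $2^{j's}$ times the $s$-fold primitive of $G_{j'k'}$ in $x_i$. By the vanishing moments, it satisfies the same support bound. It also satisfies the same derivative bounds, multiplied by $(Cn2^n)^s$. Thus (a) holds if we choose
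\[
\varepsilon_N\le\min_{n\le(2N)^d}(Cn2^n)^{-s}\,\omega_0(Cn2^n).
\]
Nonzero elements have $n\le C(j+1)^d$. So $j\to\infty$ as $j'\to\infty$, and the support radius $Cn2^{-j}$ tends to zero. This is (b). Assertion (c) is the case $n=1$.
\end{proof}

\subsection{Transfer to the manifold and to the given points}
\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{flat} with $\omega_0(t)=e^{-t}\omega(t^2)$. For any $c,C>0$ there is $C'$ with
\begin{equation}\label{absorb}
\omega_0\big((ct-C)_+\big)\le C'\omega(t),\qquad t\ge0 .
\end{equation}

We pass to $\M$ by a quadratic partition of unity, which is a standard device (cf.\ \cite{bdk}). Take finitely many charts $\Phi_\iota$, and smooth functions $\chi_\iota$ compactly supported in their domains, with $\sum\chi_\iota^2=1$. Let $\lambda_\iota$ be the volume density in the chart $\Phi_\iota$, and put
\[
V_\iota f=\lambda_\iota^{1/2}\,(\chi_\iota f)\circ\Phi_\iota^{-1}.
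\]
Then $\sum\|V_\iota f\|_2^2=\|f\|_2^2$, so the nonzero functions $V_\iota^*G_{jk}$ form a Parseval frame of $L^2(\M)$. We call them \emph{old elements}.

Take $j_0$ large. By Proposition \ref{flat}(b), only finitely many old elements have $j<j_0$. Every other one has a centre $y=\Phi_\iota^{-1}(2^{-j}k)$ in a fixed compact subset of its chart. By (a), its derivatives of order $l$ are bounded by
\[
C_l2^{j(d/2+l)}\omega_0\big(c2^j\dist(x,y)\big).
\]
Integrate by parts up to $s$ times using $\widetilde G_{jk}$, and apply H\"older's inequality with $\omega_0(t)\le e^{-t}$. This gives (iv) for the old elements, with $2$ in place of $B$. At each point some $\chi_\iota^2$ is at least the reciprocal of the number of charts. So, by (c), there is $C_1$ such that for $j\ge j_0$ every ball of radius $C_12^{-j}$ contains the centre of an old element of level $j$ and norm at least $c$.

It remains to index the frame by the points $x_{jq}$. Fix an integer $\ell$ with $2^\ell\ge B$, and put $t_b=2^{-j_0-\ell b}$ for $b\ge0$. For each $b$, partition $\M$ into cells of diameter $O(t_b)$, each containing a ball of radius $C_1t_b$. Let $\Lambda\ge1$. To a cell of generation $b$ attach
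\begin{itemize}
\item the old elements centred in it whose levels lie in $[j_0+\ell b,\,j_0+\ell b+\ell)$;
\item the indices $(j,q)$ such that $x_{jq}$ lies in it and $\Lambda\le t_bB^j<2^\ell\Lambda$.
\end{itemize}
The finitely many remaining old elements and indices form one more group, which contains an old element since $j_0$ is large. The number of old elements per group is bounded independently of $\Lambda$. By Condition \ref{cond}, for a large fixed $\Lambda$ every group has at least as many indices as old elements, and a bounded number of indices.

In each group, add zero functions until the two numbers agree. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this fact to the Gram matrix of the group, and let the $\psi_{jq}$ be the corresponding orthogonal combinations.

This operation preserves the sum of the squared coefficients of any $f$, so (i) holds, and with it $\|\psi_{jq}\|_2\le1$. The norms are equal within each group, and their squares have a sum bounded below, so (iii) holds. Within a group attached to a cell, all scales are comparable to $t_b$ and all centres are within $O(t_b)$ of each other. Hence (iv) is inherited, and (ii) follows from \eqref{absorb}. For the one remaining finite group, (ii) and (iv) hold trivially.
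\end{proof}

\section{Proofs of Theorems \ref{compact} and \ref{affine}}\label{converse}
\subsection{Compact support}
\begin{proof}[Proof of Theorem \ref{compact}]
Normalize the frame to be Parseval, and work in a chart with coordinates $(x_1,x')$. Let $N\le k+1$ be the largest integer for which some elements $f_1,\dots,f_N$ of the frame have a Wronskian $\det(\partial_1^{i-1}f_l)_{i,l\le N}$ that is nonzero at some point. Completeness gives $N\ge1$. Choose a geodesic ball $\Omega$, of radius $\delta$, on which this Wronskian does not vanish. Take $\delta$ so small that the metric is within a factor two of a Euclidean one on the ball of radius $3\delta$.

We first bound $N$. For large $J$, consider the form
\[
P_J(f,g)=\sum_{j\le J}\sum_q\langle f,\psi_{jq}\rangle\langle\psi_{jq},g\rangle
=\langle f,g\rangle-\sum_{j>J}\sum_q\langle f,\psi_{jq}\rangle\langle\psi_{jq},g\rangle .
\]
By the second expression, it vanishes when the supports of $f$ and $g$ are more than $2RB^{-J}$ apart. The ball $\Omega$ contains at least $c_d(\delta B^J/R)^d$ small open balls that are separated in this way. On each of them $f_1,\dots,f_N$ are linearly independent, so the first expression shows that $P_J$ has rank at least $N$ there. Hence the rank of $P_J$ on $L^2(\Omega)$ is at least $c_dN(\delta B^J/R)^d$.

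On the other hand, this rank is at most the number of elements of level at most $J$ whose support meets $\Omega$. By Condition \ref{cond}, that number is at most
\[
C_d(\delta B^J/\eta)^d(1-B^{-d})^{-1}+O(1),\qquad J\to\infty .
\]
It follows that $N\le C_d(R/\eta)^d/(1-B^{-d})$.

It remains to show that $N=k+1$. Otherwise, by maximality, the Wronskian of $f_1,\dots,f_N,\psi_{jq}$ vanishes on $\Omega$ for all $j,q$. Fix a closed coordinate box in $\Omega$. On each of its $x_1$-segments, every $\psi_{jq}$ then solves the linear differential equation of order $N$ whose fundamental system is $f_1,\dots,f_N$. So it is a combination of these functions on that segment.

For $n=0,\dots,N$, let $g_n(\cdot,x')$ be $x_1^n$ minus its orthogonal projection onto the span of the $f_l(\cdot,x')$. These functions are continuous on the box and are not all zero. Divided by the volume density and extended by zero, they are orthogonal to every $\psi_{jq}$. This contradicts completeness.
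\end{proof}

\subsection{Self-similar systems}
We use the known characterization of tight wavelet frames with real dilations \cite{ccmw,hlw}. By a change of variable, assume $\eta=1$. Let $\widehat\psi(\xi)=\int\psi(x)e^{-2\pi ix\xi}dx$ and $\Psi=(\widehat\psi^1,\dots,\widehat\psi^L)$, and put
\[
K_j(\xi,\xi')=\langle\Psi(B^j\xi),\Psi(B^j\xi')\rangle\,\mathbf 1_{\Z}\big(B^j(\xi-\xi')\big).
\]
The part of the characterization that we need says that tightness implies, for each $\alpha\ne0$,
\begin{equation}\label{talpha}
\sum_{j\in\Z}K_j(\xi,\xi+\alpha)=0\quad\text{for almost every }\xi .
\end{equation}
The first case below goes back to \cite{cs,bownik}. The idea of bounding the fibre dimension of the negative dilates is familiar for orthonormal wavelets \cite{auscher}. For redundant frames we obtain such a bound by counting eigenvalues.

\begin{proof}[Proof of Theorem \ref{affine}]
By the exponential decay, $\Psi$ is real-analytic, so its zeros are isolated. Suppose first that no power $B^j$, $j\neq0$, is rational. Then \eqref{talpha} says that the vectors $\Psi(\xi+k)\in\mathbb C^L$, $k\in\Z$, are pairwise orthogonal. For almost every $\xi$ they are all nonzero, which is impossible.

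In the remaining case we use \eqref{talpha} only for rational $\alpha$, where only rational powers of $B$ contribute. We may therefore replace $B$ by its least positive rational power $p/q$, in lowest terms. The statements that follow hold for almost every $\xi$.

The kernel $K=\sum_{j\ge1}K_j$ is positive semidefinite, and $\int K(\xi,\xi)\,d\xi<\infty$. Suppose that $K(\xi,\xi+\alpha)\ne0$ for a rational $\alpha\ne0$. By \eqref{talpha}, $B^j\alpha\in\Z$ both for some $j\ge1$ and for some $j\le0$. As $p$ and $q$ are coprime, this gives $\alpha\in q\Z$.

For $t>0$, let $n_t(\xi)$ be the number of eigenvalues larger than $t$ of the trace class matrix obtained by restricting $K$ to $\xi+q\Z$. Then $\int_0^qn_t\le t^{-1}\int K(\xi,\xi)\,d\xi<\infty$. Restrict the identity
\[
K(\xi/B,\xi'/B)=K(\xi,\xi')+K_0(\xi,\xi')
\]
to $\xi+\Z$. The left side splits into $p$ blocks, $K$ splits into $q$ blocks, and $K_0$ has rank at most $L$. Hence
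\[
\sum_{c=0}^{p-1}n_t\big((\xi+c)/B\big)\le\sum_{c=0}^{q-1}n_t(\xi+c)+L .
\]
Integrating over $[0,1]$ gives $(B-1)\int_0^qn_t\le L$. Letting $t\to0$, we find that $K$ has finite rank on $\xi+q\Z$. On this set $K_j\le K$ splits into $q^{j-1}$ nonzero blocks, for every $j\ge1$. Therefore $q=1$, which proves the first assertion.

Now $B=p$, and on $\xi+\Z$ the kernel $K$ is the Gram matrix of the vectors $u(\xi+k)$, where $u(\xi)=(\Psi(p^j\xi))_{j\ge1}$. The spaces $\operatorname{span}\{u(\xi+k):k\ge n\}$ are finite-dimensional, so they stabilize as $n$ grows. Thus there are an integer $k_0$ and disjoint finite sets $S,S'\subset\Z\setminus\{k_0\}$ which index two bases of one space containing $u(\xi+k_0)$. A single choice of $k_0,S,S'$ works for a set of $\xi$ of positive measure. After a translation, we may take $k_0=0$.

Expand $u(\xi)$ in the basis indexed by $S$, take inner products with the basis indexed by $S'$, and apply Cramer's rule. This gives, on that set,
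\begin{equation}\label{relation}
a_0(\xi)\Psi(p^j\xi)=\sum_{k\in S}a_k(\xi)\Psi\big(p^j(\xi+k)\big),\qquad j\ge1,
\end{equation}
with $a_0(\xi)\ne0$. The coefficients are determinants in \emph{off-diagonal} entries $K(\xi+k,\xi+k')$. By \eqref{talpha}, such an entry equals the finite sum $-\sum_{j\le0}K_j(\xi+k,\xi+k')$. So the $a_k$ are restrictions of real-analytic functions on $\R$, and \eqref{relation} holds for all $\xi$.

Take $\zeta\neq0$ with $\Psi(\zeta)\ne0$, and put $\xi=p^{-j}\zeta$ in \eqref{relation}. We get
\[
|a_0(p^{-j}\zeta)|\le C\sum_{k\in S}|\Psi(\zeta+p^jk)| .
\]
If $\Psi$ decayed faster than every power, $a_0$ would vanish to infinite order at $0$. This is impossible for a nonzero analytic function.
\end{proof}

\section{Auxiliary results}\label{aux}
\subsection{Banded quadratic forms}
A real quadratic form on $\ell^2(\Z)^\nu$ is called \emph{banded}, of width $W\ge1$, if it is invariant under shifting all the sequences by two and couples only entries whose indices differ by at most $W$.

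We use the matrix Fej\'er--Riesz theorem \cite{ros}. It states that a positive semidefinite square matrix of trigonometric polynomials of degree at most $W$ equals $Y(e^{i\xi})^*Y(e^{i\xi})$, for a square matrix polynomial $Y$ of the same size and of degree at most $W$.

\begin{lemma}\label{squares}
Let $\mathcal Q$ be a nonnegative banded form on $\ell^2(\Z)^\nu$, $\nu\le3$, of width $W$ and norm $\|\mathcal Q\|$. Evaluate it at the $(j+1)$-sequences of real functions $g_1,\dots,g_\nu$. The result is a sum of at most twelve forms $[g]_j$. Each $g$ is a real combination of the $g_i(\cdot-kh_{j+1})$, $|k|\le2W+1$, with coefficients bounded by $\|\mathcal Q\|^{1/2}$.
\end{lemma}

\begin{proof}
Split each sequence into its even and odd parts. Then $\mathcal Q$ becomes a shift-invariant form on $2\nu$ sequences, whose symbol factors as $Y^*Y$. The coefficients of $Y$ are bounded by $\sup\|Y\|=\|\mathcal Q\|^{1/2}$. Each row of $Y$ gives a term $[g]_j$ with complex $g$. For real $f$ this term equals $[\operatorname{Re}g]_j+[\operatorname{Im}g]_j$.
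\end{proof}

The next lemma is a strictly positive version of the vanishing moment recovery of \cite{chs,dhrs}. Consider the filters $D=\delta_0-\delta_1$ and $H=(\frac12\delta_0+\frac12\delta_1)^s$ on $\Z$, and put $\mathcal Sx=\sqrt2\,(Hx)[2\,\cdot]$.

\begin{lemma}\label{gap}
There are a filter $\theta$ on $\Z$ of total mass one, constants $c_*,C_*>0$ and a nonnegative banded form $\mathcal Q$ such that, for all $x,e\in\ell^2(\Z)$,
\[
\|\theta x\|^2-\big\|\theta\big(\mathcal Sx+2^{1/2-s}D^s(e[2\,\cdot])\big)\big\|^2=\mathcal Q(D^sx,e)+c_*\|D^sx\|^2-C_*\|e\|^2 .
\]
\end{lemma}

\begin{proof}
With $\widehat x(\xi)=\sum x[k]e^{-ik\xi}$, the filters act as multiplication by $D(\xi)=1-e^{i\xi}$ and $H(\xi)=2^{-s}D(\xi+\pi)^s$. Put $z=\sin^2(\xi/2)$. The Euler--Frobenius polynomial $\Gamma(\xi)=z^s\sum_k(\xi/2+\pi k)^{-2s}$ is a polynomial in $z$, positive on $[0,1]$, with $\Gamma(0)=1$ and
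\[
\Gamma(2\xi)=|H(\xi)|^2\Gamma(\xi)+|H(\xi+\pi)|^2\Gamma(\xi+\pi).
\]
Write $1/(\Gamma+z^s)$ as a polynomial in $z$ plus $z^s$ times a continuous function, and approximate the latter uniformly by a polynomial. This yields a positive polynomial $\Theta$ in $z$ such that
\[
1/\Theta=\Gamma+z^s\rho,\qquad \tfrac12\le\rho\le2 .
\]
In particular $\Theta(0)=1$. By the scalar Fej\'er--Riesz theorem, $\Theta=|\theta|^2$ for a real filter $\theta$ of mass one.

Let $X=(\widehat x(\xi),\widehat x(\xi+\pi))^T$ and $v=(H(\xi),H(\xi+\pi))$. Then
\[
\|\theta x\|^2-\|\theta\mathcal Sx\|^2=\frac1{4\pi}\int_0^{2\pi}X^*MX\,d\xi,\qquad
M=\operatorname{diag}\big(\Theta(\xi),\Theta(\xi+\pi)\big)-\Theta(2\xi)v^*v .
\]
We have $\det M=\Theta(\xi)\Theta(\xi+\pi)\Theta(2\xi)Z(\xi)$, where
\[
Z=\frac1{\Theta(2\xi)}-\frac{|H(\xi)|^2}{\Theta(\xi)}-\frac{|H(\xi+\pi)|^2}{\Theta(\xi+\pi)}
=\sin^{2s}\!\xi\,\Big(\rho(2\xi)-\frac{\rho(\xi)+\rho(\xi+\pi)}{4^{s}}\Big)\asymp\sin^{2s}\!\xi .
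\]
The matrix $M$ is a positive definite matrix minus a matrix of rank one. It is therefore positive definite wherever $\det M>0$, that is, for $\xi\notin\pi\Z$. Moreover,
\[
M_{11}(\xi)=\Theta(\xi)\Theta(2\xi)\Big(Z+\frac{|H(\xi+\pi)|^2}{\Theta(\xi+\pi)}\Big)=O(\xi^{2s}),\qquad M_{22}(\xi)=M_{11}(\xi+\pi),
\]
and the off-diagonal entries are divisible by $D(\xi)^sD(\xi+\pi)^s$. Hence
\[
M=\mathcal D^*M'\mathcal D,\qquad \mathcal D=\operatorname{diag}\big(D(\xi)^s,D(\xi+\pi)^s\big),
\]
with $M'$ a positive semidefinite matrix of trigonometric polynomials. Since $|\det\mathcal D|^2=4^s\sin^{2s}\xi$, the determinant of $M'$ is bounded below, so $M'$ is uniformly positive definite. Thus $\|\theta x\|^2-\|\theta\mathcal Sx\|^2=\mathcal Q_0(D^sx)$, where $\mathcal Q_0$ is banded and $\mathcal Q_0(y)\ge2c_*\|y\|^2$ for all $y\in\ell^2$.

The remaining terms are a banded form in $e$ and a multiple of $\langle\theta\mathcal Sx,\theta D^s(e[2\,\cdot])\rangle$. The adjoint of $D$ is a shift of $-D$, and $D^s\mathcal Sx=2^{s+1/2}(H^2D^sx)[2\,\cdot]$. So the cross term is a banded bilinear form in $y=D^sx$ and $e$. For large $C_*$, the remaining terms are together at least $-c_*\|y\|^2-C_*\|e\|^2$ for all $y,e$, and the claim follows.
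\end{proof}

\subsection{Ancillary results related to Proposition \ref{line}}
\begin{lemma}\label{bounds}
Let $i<j$ and $\sigma=\sigma(j-i)$. Then
\[
\|p_{ij}-\delta_0\|+\|v_{ij}-\delta_0\|+\|b_{ij}\|\le C\sigma(1+\sigma)^C .
\]
These filters and $E_{ij}$ are supported in $[0,C(1+\sigma)h_j]$, and
\[
\|E_{ij}^{(k)}\|_\infty\le C_k(1+\sigma)^Ch_j^{-k-1/2}.
\]
The functions $\varphi_j$ and $\gamma_j$ obey the same support and derivative bounds with $\sigma=0$.
\end{lemma}

\begin{proof}
A filter on $\{0,\dots,2s-1\}$ is a fixed linear function of its first $2s$ moments. In units of $h_i$, the measure $\mu_{i,i+2}$ is supported in $[0,\sigma(0)]\subset[0,1]$. The moments of $c_i$ of orders $1,\dots,2s-1$ are polynomials, without constant term, in the corresponding moments of $\mu_{i,i+2}$. Hence $\|c_i-\delta_0\|\le C\sigma(0)$. Similarly, the support of $\mu_{ij}$ gives $\|v_{ij}-\delta_0\|\le C\sigma(1+\sigma)^{2s}$.

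For $j\ge i+2$, the filter $p_{ij}$ is a probability on $[0,\sigma h_j]$, equal to $\delta_0$ unless $\sigma\ge1$. So $\|p_{ij}-\delta_0\|\le2\sigma$. By \eqref{bdef}, $b_{ij}$ is obtained from $p_{ij}*v_{i,j+1}-v_{ij}$ by $2s$ partial summations over at most $C(1+\sigma)$ points. This gives its bound and all the support statements.

Every width in \eqref{mu} satisfies $\min\{w_l(i),h_j\}\ge2^{-2A_l}h_j$, and $U_w'=(\delta_0-\delta_w)/w$. Differentiating the first $k$ factors once each, we find that $\mu_{ij}^{(k)}$ has total variation at most $C_kh_j^{-k}$. The same holds for $\varrho_j$ and $\varrho_{j-1}$. In particular, all these measures have smooth densities.

Now let $\nu=\mu_{ij}-v_{ij}*\varrho_j$. For $k\ge s-1$, the supremum of $|(I^s\nu)^{(k)}|$ is at most the total variation of $\nu^{(k-s+1)}$. For $k<s-1$, it is at most the total variation of $\nu$ times $(C(1+\sigma)h_j)^{s-1-k}$. This proves the bound for $E_{ij}$. The bounds for $\varphi_j$ and $\gamma_j$ follow in the same way.
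\end{proof}

\begin{lemma}\label{runs}
At every level $j$, at most $2\sigma(a)+3$ runs have age at most $a$.
\end{lemma}

\begin{proof}
Suppose that the sequences of widths at $i-1$ and $i$ differ in the $l$-th term. Then $A_l$ divides $i$, and $w_l(i)=2^{-i-2A_l}<h_j$. Thus
\[
A_l\mid i\qquad\text{and}\qquad j-i<2A_l .
\]
We count such $i$ with $0\le j-i\le a$. Each $l$ with $A_l\le a$ contributes at most two values. The $A_l$ larger than $a$ are all multiples of the smallest of them, so together they contribute at most one value. By \eqref{sigma}, there are at most $2\sigma(a)+1$ break points in this range. They delimit at most $2\sigma(a)+2$ runs, to which we add the run $\{j-1\}$.
\end{proof}

\end{document}
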